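\documentclass[12pt]{amsart}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Queues with Interactive Brownian Rates]{Transience, Explosion and Growth for $M/M/1$ Queues\\ with Interactive Brownian Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang, Sarantsev, Belopolskaya and Suhov introduced a single-server queue whose arrival and service rates form a normally reflected Brownian motion in the cone $0\le\lambda\le\mu$, run at speed $\beta_n(\mu/\lambda)^n$ when the queue length is $n$. We study it for standard driftless Brownian motion, where their weighted geometric measure is infinite. Although the queue is never overloaded, the joint process can be transient and can explode. With $B_n=\beta_0+\dots+\beta_n$, it is transient if and only if $\sum 1/(nB_n)<\infty$, and explodes if and only if $\sum (n/B_n)^{1/3}\log n<\infty$. For $B_n\asymp n^a$, $0<a<4$, we find the order of growth and a limit law for the occupation measure. When $\beta_n\equiv1$, the longest queue up to time $t$ is of order $t/\log t$, and the logarithm of the queue length at a uniform time in $[0,t]$ is asymptotically uniform on $[\frac12\log t,\log t]$.
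\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the long-time behavior of a queue whose two rates both diffuse, at a speed controlled by the congestion. The model is special case (c) of \cite[Section 3.2]{PSBS}. Let $N(t)$ be the queue length, and let $Z(t)$ be the pair of arrival and service rates, with values in the cone
$$
D=\{z=(\lambda,\mu):0\le\lambda\le\mu\}\setminus\{0\}.
$$
With $\rho=\lambda/\mu$, the generator of $(N,Z)$ is
\begin{equation}\label{eq:L}
\begin{split}
\mathcal Lf(n,z)={}&\lambda\,(f(n+1,z)-f(n,z))+1_{\{n\ne0\}}\,\mu\,(f(n-1,z)-f(n,z))\\
&+\tfrac12\beta_n\rho^{-n}\Delta_zf(n,z),
\end{split}
\end{equation}
and the reflection at the boundary is normal. The \emph{variability coefficients} $\beta_n$ are arbitrary positive numbers. We put $B_n=\beta_0+\dots+\beta_n$.

The factor $\rho^{-n}$ was designed to make the measure $\rho^n(z)\nu(\mathrm dz)$ invariant for every choice of $(\beta_n)$, where $\nu$ is invariant for the environment. Here $\nu$ is Lebesgue measure. The total mass is therefore infinite, and the ergodic theorems of \cite{PSBS} do not apply. On the other hand, the queue is recurrent for each fixed $z$ with $\lambda>0$, and the environment is recurrent for each fixed $n$. Is the joint process recurrent? If it is not, how fast does the queue grow?

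The answers are governed by the coefficients $\beta_n$, which the invariant measure does not see. We give necessary and sufficient conditions for transience and for explosion, with no regularity assumption on $(\beta_n)$. For $\beta_n=(n+1)^b$, the process is recurrent if $b\le-1$, is transient without exploding if $-1<b\le3$, and explodes if $b>3$. In the last case the server completes infinitely many busy periods in finite time.

For $B_n\asymp n^a$ with $0<a<4$ we describe the transient behavior. In the basic case $\beta_n\equiv1$, the running maxima of $N$ and $|Z|$ are of order $t/\log t$ in probability. For comparison, a critical $M/M/1$ queue grows like $\sqrt t$. Moreover, the system drives itself to criticality. At a uniformly chosen time in $[0,t]$ we have $N=t^{U+o(1)}$ and $1-\rho=t^{-U+o(1)}$, where $U$ is asymptotically uniform on $[1/2,1]$.

Here is a heuristic explanation. When the queue has length $n$, the environment crosses everything except the sector $1-\rho\lesssim1/n$ almost instantly. A long queue thus produces large, nearly critical rates, and these produce a longer queue. Rates of size $r$ move the queue by $n$ in time $n^2/r$. During this time the environment moves by about $(B_nn^2/r)^{1/2}$, which equals $r$ when $r^3=n^2B_n$. Doubling the queue should then take time $n^{4/3}B_n^{-1/3}$. The time spent at shorter queue lengths multiplies this by $\log n$.

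\subsection{Literature review}
Interactive environments with explicit invariant measures were constructed in \cite{GPSY,BS,Das,PSBS}. The paper \cite{PSS} extends \cite{PSBS} to birth and death processes, with examples in which the rates form a two-dimensional reflected Brownian motion. It proves ergodicity and convergence rates, assuming that the weighted measure is finite. Ergodicity criteria for discrete interactive environments are given in \cite{OKDK}. We know of no earlier result on the long-time behavior of \eqref{eq:L}.

It is known that switching between recurrent diffusions can produce transience \cite{PS}. Recurrence criteria for switching diffusions are given in \cite{Shao}, and for critical queues with finitely many environment states in \cite{GW}. In our model the switching rates are unbounded, and for large $n$ they are concentrated near a single ray.

Our proofs view the queue, after a time change, as a random walk among degenerate time-dependent conductances. We use the energy method of Nash \cite{Nash}, which Mourrat and Otto \cite{MO} developed for such walks on $\ZZ^d$ with bounded conductances. See also \cite{DHMP} for transience under time-dependent conductances. We need an arbitrary reference measure and lower bounds as well as upper bounds. We obtain them from a monotonicity property of the walk on the half-line. Second moments are computed by Kac's formula \cite{FP}.

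\subsection{Notation}
The letters $c,C$ denote positive constants that may change from line to line. We write $U_t=O_\PP(v_t)$ if $\lim_{C\to\infty}\limsup_{t\to\infty}\PP(U_t>Cv_t)=0$. We write $U_t\asymp_\PP v_t$ if also $1/U_t=O_\PP(1/v_t)$. Replacing $(N(t),Z(t))$ by $(N(rt),rZ(rt))$ multiplies every $\beta_n$ by $r^3$, so we assume throughout that $\beta_0=1$.

\subsection{Organization of the paper}
Section~\ref{sec:model} contains the construction and the main statements, and Section~\ref{sec:est} the basic estimates. In Section~\ref{sec:upper} we prove recurrence, transience and explosion. In Section~\ref{sec:lower} we prove non-explosion. Section~\ref{sec:growth} treats growth and the occupation measure. Two auxiliary lemmas are proved in Section~\ref{sec:app}, and Section~\ref{sec:concl} has concluding remarks.

\section{$M/M/1$ queue with Brownian arrival and service rates}\label{sec:model}

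\subsection{Construction of the joint Markov process}
Squaring $\mu+\mathrm i\lambda$ gives the conformal map
$$
z\mapsto w=(h,g):=(\mu^2-\lambda^2,\,2\lambda\mu)
$$
of $D$ onto $\RR_+^2\setminus\{0\}$. We have $|w|=|z|^2$ and $\Delta_z=4|w|\Delta_w$, and normal reflection is preserved. We regard $\lambda,\mu,\rho$ as functions of $w$, and define
$$
\kappa_0=0,\qquad \kappa_n(w)=\frac{\mu\rho^n}{4|w|},\quad n\ge1 .
$$
Since $1-\rho=h/(\mu(\mu+\lambda))$ and $|w|/2\le\mu^2\le|w|$, we get
\begin{equation}\label{eq:rho}
\frac h{2|w|}\le1-\rho\le\frac h{|w|},\qquad \mu-\lambda\ge\frac h{\sqrt{2|w|}},\qquad \sum_{k\ge0}\frac{\rho^k}{4|w|}\le\frac1{2h},
\end{equation}
and, for $n\ge1$,
\begin{equation}\label{eq:kappa}
\kappa_{n+1}\le\kappa_n\le\frac{\exp(-nh/(2|w|))}{\sqrt{|w|}},\qquad \kappa_n\ge\frac1{12\sqrt{|w|}}\quad\text{if }2nh\le|w|.
\end{equation}

Let $W=(H,G)$ be a pair of independent reflected Brownian motions on $\RR_+$, with $W_0\ne0$. It never hits the origin. Given $W$, let $Y$ jump from $n$ to $n+1$ at rate $\kappa_{n+1}(W_u)/\beta_n$, and to $n-1$ at rate $\kappa_n(W_u)/\beta_n$. The generator of $X=(Y,W)$ is $\rho^n(4|w|\beta_n)^{-1}\mathcal L$. Put
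$$
A_u=\int_0^u\frac{\rho(W_s)^{Y_s}}{4|W_s|\,\beta_{Y_s}}\dd s,\qquad\zeta=A_\infty .
$$
The process $A$ is continuous and strictly increasing; let $u(t)$ be its inverse. Then $X_{u(t)}$, $t<\zeta$, read in the coordinate $z$, is the process $(N,Z)$ with generator \eqref{eq:L}. This construction also gives a meaning to $\rho^{-n}$ on the ray $\lambda=0$. We call $\zeta$ the \emph{lifetime}. In the proofs, ``time'' refers to the clock of $X$, and ``real time'' is measured by $\mathrm dA$.

\begin{lemma}\label{lem:basic}
Almost surely, $Y$ has finitely many jumps in bounded intervals, and it enters and leaves $0$ infinitely often. Every shift-invariant event for $X$ has probability $0$ or $1$, the same for all initial states.
\end{lemma}

\begin{proof}
By recurrence of $W$, we have $\int_0^\infty\kappa_n(W_u)\dd u=\infty$ for $n\ge1$, so $Y$ never stops jumping. A jump from a positive level goes up with conditional probability $\rho/(1+\rho)\le1/2$. Hence $Y$ always reaches $0$ after finitely many jumps. The rate of leaving $0$ is bounded on bounded time intervals. This proves the first statement.

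Run two copies of $Y$ with the same $W$, independently until they meet and together afterwards. They stay ordered, and they meet by the time the upper one reaches $0$. So the probability of a shift-invariant event depends only on $W_0$. It is then a bounded harmonic function for $W$, hence constant. L\'evy's zero-one law completes the proof.
\end{proof}

Thus, for any $(\beta_n)$, the queue empties at times arbitrarily close to $\zeta$. Likewise, $Z$ visits every open subset of $D$ at times arbitrarily close to $\zeta$.

\subsection{Main statements}
All statements hold for every initial state. Define
$$
\Sigma_1=\sum_{n\ge1}\frac1{nB_n},\qquad \Sigma_2=\sum_{n\ge1}\Big(\frac n{B_n}\Big)^{1/3}\log n .
$$

\begin{thm}\label{thm:class}
Let $(\beta_n)$ be any positive sequence.
\begin{itemize}
\item[(a)] If $\Sigma_1=\infty$, then $(N,Z)$ is Harris recurrent: for each $n$ and each $E\subseteq D$ of positive Lebesgue measure, it a.s.\ spends infinite time in $\{n\}\times E$.
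\item[(b)] If $\Sigma_1<\infty$, then $N(t)+|Z(t)|\to\infty$ a.s.\ as $t\uparrow\zeta$.
\item[(c)] If $\Sigma_2<\infty$, then $\zeta<\infty$ a.s.
\item[(d)] If $\Sigma_2=\infty$, then $\zeta=\infty$ a.s.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:growth}
Assume $B_n\asymp n^a$. If $0<a<4$, then
$$
\max_{s\le t}N(s)\asymp_\PP\Big(\frac t{\log t}\Big)^{3/(4-a)},\qquad
\max_{s\le t}|Z(s)|\asymp_\PP\Big(\frac t{\log t}\Big)^{(2+a)/(4-a)} .
$$
If $a=4$, then the logarithms of both maxima are $\asymp_\PP\sqrt t$.
\end{thm}

\begin{thm}\label{thm:occ}
Assume $B_n\asymp n^a$ with $0<a<4$, and let $\gamma=3/(4-a)$. For every bounded continuous $f:\RR^2\to\RR$, in probability as $t\to\infty$,
$$
\frac1t\int_0^tf\Big(\frac{\log(1+N(s))}{\log t},\,\frac{-\log(1-\rho(Z(s)))}{\log t}\Big)\dd s\longrightarrow\frac{a+1}{\gamma}\int_{a\gamma/(a+1)}^{\gamma}f(y,y)\dd y .
$$
\end{thm}

A formal ratio ergodic theorem for the measure $\rho^n\dd z$ would suggest the uniform law on $[0,\gamma]$. The lower part of this interval is missing because short queues with large rates are traps that the process rarely enters.

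\begin{exm}
The case $\beta_n\equiv1$ has $a=\gamma=1$. If $B_n\asymp(\log n)^r$, the process is transient exactly when $r>1$. If $B_n\asymp n^4(\log n)^r$, it explodes exactly when $r>6$.
\end{exm}

\section{Basic estimates}\label{sec:est}

\subsection{The queue given the environment}
Let $Y_0=0$, and let $\mathbf P,\mathbf E$ denote conditioning on the path $W$. Define
$$
p_u(k)=\frac{\mathbf P(Y_u=k)}{\beta_k},\qquad P_u=p_u(0),\qquad K_n[s,v]=\int_s^v\kappa_n(W_u)\dd u,
$$
$$
\cE_u(f)=\sum_{k\ge1}\kappa_k(W_u)\,(f(k)-f(k-1))^2,
$$
and let $\cE_u(\cdot,\cdot)$ be the associated bilinear form. The process $P$ is continuous and adapted to $W$, with $P_0=1$. For $F\ge0$, possibly depending on $u$ and on the path $W$,
\begin{equation}\label{eq:real}
\mathbf E\int F(Y_u)\dd A_u=\int\sum_kF(k)\,\frac{\rho(W_u)^k}{4|W_u|}\,p_u(k)\dd u .
\end{equation}

\begin{lemma}\label{lem:q}
The following hold for almost every path $W$.
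\begin{itemize}
\item[(a)] $p_u(k)$ is nonincreasing in $k$, and $P_u$ is nonincreasing in $u$. In particular, $p_u(n)\le1/B_n$ and $\mathbf P(Y_u\le n)\le B_nP_u$.
\item[(b)] $\int_0^\infty\cE_u(p_u\wedge b)\dd u\le b$ for all $b>0$.
\item[(c)] If $n\ge1$, $B_n\ge1/\eps$ and $s<v$, then $K_n[s,v]\,(P_v-\eps)_+^2\le n\eps^{-1}(P_s-\eps)_+^2$.
\item[(d)] $\mathbf P(\max_{u\le v}Y_u\ge2n)\le\big(K_n[0,v]/(nB_n)\big)^{1/2}$ for all $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a)--(c) we may suppress jumps above a large level, and then remove this truncation by Lemma~\ref{lem:basic} and Fatou's lemma. With $d_k=p_u(k-1)-p_u(k)$, the forward equation is $\beta_k\dot p_u(k)=\kappa_kd_k-\kappa_{k+1}d_{k+1}$. Therefore
$$
\dot d_k=\frac{\kappa_{k-1}}{\beta_{k-1}}d_{k-1}+\frac{\kappa_{k+1}}{\beta_k}d_{k+1}-\Big(\frac{\kappa_k}{\beta_{k-1}}+\frac{\kappa_k}{\beta_k}\Big)d_k .
$$
The off-diagonal coefficients and the initial values are nonnegative, so $d_k\ge0$. Also $\dot P_u=-\kappa_1d_1\le0$. This proves (a).

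If $\Phi'$ is nondecreasing and $1$-Lipschitz, summation by parts gives
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm du}\sum_k\beta_k\Phi(p_u(k))=-\cE_u(p_u,\Phi'(p_u))\le-\cE_u(\Phi'(p_u)).
\end{equation}
For (b), take $\Phi(p)=\int_0^p(r\wedge b)\dd r\le bp$. For (c), take $\Phi(p)=\frac12(p-\eps)_+^2$. The function $(p_u-\eps)_+$ vanishes at $n$. By \eqref{eq:kappa} and the Cauchy--Schwarz inequality, its energy is at least $\kappa_n(W_u)(P_v-\eps)_+^2/n$ for $u\le v$. The set $\{p_s>\eps\}$ has $\beta$-measure at most $1/\eps$, so $\sum\beta_k\Phi(p_s(k))\le\eps^{-1}(P_s-\eps)_+^2$. Integrating \eqref{eq:energy} gives (c).

For (d), the ordered coupling in Lemma~\ref{lem:basic} allows us to start instead from the law $\beta_k/B_n$, $k\le n$. Kill the chain at $2n$, and let $q_u$ be its density with respect to $\beta$. As in \eqref{eq:energy}, $\int\cE_u(q_u)\dd u\le1/B_n$. Let $\phi$ equal $1$ on $[0,n]$, vanish on $[2n,\infty)$, and be linear in between. Then $\cE_u(\phi)\le\kappa_n(W_u)/n$. The survival probability is at least
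$$
\sum_k\beta_kq_v(k)\phi(k)=1-\int_0^v\cE_u(q_u,\phi)\dd u\ge1-\Big(\frac{K_n[0,v]}{nB_n}\Big)^{1/2}.\qedhere
$$
\end{proof}

If $f\ge0$ is nonincreasing and $\rho<1$, then
$$
\sum_{k\ge0}\rho^k(f(0)-f(k))=\frac1{1-\rho}\sum_{l\ge1}\rho^l(f(l-1)-f(l)).
$$
The Cauchy--Schwarz inequality and \eqref{eq:rho} now give, at $w=W_u$,
\begin{equation}\label{eq:flat}
\sum_{k\ge0}\frac{\rho^k}{4|w|}(f(0)-f(k))\le\frac{\cE_u(f)^{1/2}}{(1-\rho)^{3/2}(4|w|\mu)^{1/2}}\le C\,\frac{|w|^{3/4}}{h^{3/2}}\,\cE_u(f)^{1/2}.
\end{equation}

\subsection{The environment}
From any initial state, $H_u$ and $G_u$ have densities bounded by $u^{-1/2}$. Hence, for $f\ge0$,
\begin{equation}\label{eq:dens}
\EE\int_0^Tf(H_u)\dd u\le2\sqrt T\int_0^\infty f(h)\dd h,\qquad \EE H_u^{-1/2}\vee\EE G_u^{-1/2}\le3u^{-1/4}.
\end{equation}
Let $S$ be a continuous additive functional of $X$, with total variation $|S|$, and suppose $\EE|S|_T$ is bounded over initial states. The Markov property gives Kac's formula and the resulting bound:
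\begin{equation}\label{eq:kac}
\EE S_T^2=2\,\EE\int_0^T\EE_{X_u}[S_{T-u}]\dd S_u\le2\,\EE|S|_T\sup_{(k,w),\,v\le T}|\EE_{(k,w)}S_v| .
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:bm}
There are absolute constants $C,c_*>0$ such that, for $n\ge1$, $y>0$ and $W_0=w=(h,g)$:
\begin{itemize}
\item[(a)] if $|w|\le y$, then $\EE K_n[0,y^2]\le Cy^{3/2}/n$;
\item[(b)] if $h\le y$ and $g\le ny$, then $\PP\big(K_n[0,2y^2]\ge c_*y\sqrt{y\vee g}/n\big)\ge c_*$.
\end{itemize}
\end{lemma}

Combining (a) with Lemma~\ref{lem:q}(d), we obtain
\begin{equation}\label{eq:max}
\PP_{(0,w)}\Big(\max_{u\le y^2}Y_u\ge2n\Big)\le C\Big(\frac{y^{3/2}}{n^2B_n}\Big)^{1/2},\qquad|w|\le y .
\end{equation}

\subsection{Scales}
If $B_n\to\infty$, define for $i\ge1$
$$
n_i=\min\{n\ge2^{i/8}:B_n\ge2^i\},\quad x_i=(2^in_i^2)^{2/3},\quad \theta_i=\frac{x_i}{2^i}=\frac{n_i^2}{\sqrt{x_i}},\quad\tau_i=\theta_i\log n_i .
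$$
Note that $x_{i+1}\ge2^{2/3}x_i$ and $\log x_i\asymp\log n_i$.

\begin{lemma}\label{lem:series}
Let $B_n\to\infty$. Then $\Sigma_1<\infty$ if and only if $\sum2^{-i}\log n_i<\infty$, and $\Sigma_2<\infty$ if and only if $\sum\tau_i<\infty$.
\end{lemma}

\section{Recurrence, transience and explosion}\label{sec:upper}

By Lemma~\ref{lem:basic}, it suffices to prove Theorem~\ref{thm:class} for $Y_0=0$.

\subsection{An upper bound for real time}

\begin{prop}\label{prop:up}
Let $B_n\to\infty$, $Y_0=0$ and $T_i=i^9x_i^2$. There are finite stopping times $\sigma_0<\sigma_1<\cdots$ of $W$, and random variables $\xi_i\ge0$, such that for $i\ge1$
$$
\sigma_i\ge x_i^2,\qquad\EE(\sigma_i-\sigma_0)^{1/4}\le Cx_i^{1/2},\qquad\EE\xi_i\le C\tau_i,
$$
and a.s., for all large $i$,
$$
\sigma_i\le T_i,\qquad P_{\sigma_i}\le3\cdot2^{-i},\qquad A_{\sigma_i}-A_{\sigma_{i-1}}\le\xi_i .
$$
\end{prop}

\begin{proof}
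{\it Step 1.} Let $y_i=C_0x_i$, where $C_0\ge1$ and $c_*C_0^{3/2}\ge16$. Let $\sigma_0$ be the first zero of $H$. Stage $i$ starts at $\sigma_{i-1}$ and consists of consecutive trials. A trial runs for time $2y_i^2$, and then until the next zero of $H$. It is \emph{successful} if $K_{n_i}$ increases during it by at least $16\cdot2^in_i$. The stage ends, at time $\sigma_i$, after the first trial that is successful or that began with $G>n_iy_i$.

By Lemma~\ref{lem:bm}(b), each trial ends the stage with conditional probability at least $c_*$. So the mean number of trials is at most $1/c_*$. The length of a trial is distributed as $y_i^2$ times the first zero of a Brownian motion after time $2$, and this zero has a finite moment of order $1/4$. Subadditivity of $r\mapsto r^{1/4}$ and the geometric growth of $x_i$ give the bound on $\EE(\sigma_i-\sigma_0)^{1/4}$.

Brownian motion started at $h$ and killed at $0$ has Green function at most $2h$. Apply this to the second part of each trial, and \eqref{eq:dens} to the first part. We get
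\begin{equation}\label{eq:stage}
\EE\int_{\sigma_{i-1}}^{\sigma_i}f(H_u)\dd u\le Cx_i\int_0^\infty f(h)\dd h,\qquad f\ge0 .
\end{equation}

{\it Step 2.} By the Borel--Cantelli lemma, a.s.\ for all large $i$,
\begin{equation}\label{eq:crude}
\sigma_i\le T_i,\qquad\max_{u\le T_i}|W_u|\le i^5x_i,\qquad\max_{u\le T_i}Y_u\le x_i^2 .
\end{equation}
Indeed, $\PP(\sigma_i-\sigma_0>i^8x_i^2)\le Ci^{-2}$. The second bound fails with probability at most $C\exp(-ci)$. The third fails with probability at most $Cx_i^{-1/2}$, by \eqref{eq:max} with $y=x_i^2$.

Since $n_i\ge2^{i/8}$, it follows that every late stage contains a successful trial. Lemma~\ref{lem:q}(c) with $\eps=2^{-i}$ then gives $P_{\sigma_i}\le2^{-i}+P_{\sigma_{i-1}}/4$. Hence $\limsup2^iP_{\sigma_i}\le2$.

{\it Step 3.} By Step 2, the increment $A_{\sigma_i}-A_{\sigma_{i-1}}$ is eventually at most
$$
\xi_i:=1_{\{P_{\sigma_{i-1}}\le6\cdot2^{-i}\}}\int_{\sigma_{i-1}}^{\sigma_i}1_{\{x_i^{-8}\le H_u\le x_i^2\}}\dd A_u+\int_0^{T_i}1_{\{H_u<x_i^{-8},\,Y_u\le x_i^2\}}\dd A_u .
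$$
By \eqref{eq:real}, Lemma~\ref{lem:q}(a), \eqref{eq:rho} and \eqref{eq:stage}, the first term has mean at most $C2^{-i}x_i\log x_i\le C\tau_i$. For the second term, use $p_u\le1$, $|w|\ge\sqrt{hg}$ and the independence of $H$ and $G$. Its mean is at most
$$
Cx_i^2\int_0^{T_i}\EE\big[H_u^{-1/2};H_u<x_i^{-8}\big]\,\EE G_u^{-1/2}\dd u\le Cx_i^{-2}T_i^{1/4}\le C/x_i\le C\tau_i .\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}(a)--(c)}
{\it Part (c).} Here $B_n\to\infty$. By Lemma~\ref{lem:series}, $\EE\sum\xi_i<\infty$, and so $\zeta<\infty$ a.s.

\smallskip
{\it Part (b).} Again $B_n\to\infty$. Fix an integer $L\ge1$, and let $Q_L=\{(k,w):k\le L,\,|w|\le L\}$. Given $W$, the mean time spent by $X$ in $Q_L$ is at most $B_L\int_0^\infty P_u1_{\{|W_u|\le L\}}\dd u$. By Proposition~\ref{prop:up}, this integral is at most a finite random variable plus
$$
6\sum_i2^{-i}\int_0^{T_i}1_{\{|W_u|\le L\}}\dd u .
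$$
The density of $W_u$ is at most $1/u$, so this sum has mean at most $C\sum2^{-i}\log x_i<\infty$. Thus $X$ a.s.\ spends finite time in every $Q_L$.

From any state in $Q_L$, with probability bounded below, $X$ stays in $Q_{2L}$ for one unit of time with no jump of $Y$. This follows from $\EE K_1[0,1]\le C$. So $X$ cannot return to $Q_L$ at arbitrarily large times, which proves (b).

\smallskip
{\it Part (a).} Let $O$ be the total time spent by $X$ in $\mathcal C=\{0\}\times\{1\le|w|\le2\}$, and start in $\mathcal C$. For large $u$ we have $\PP(1\le|W_u|\le2)\ge c/u$. With $n=\lceil u\rceil$, Lemma~\ref{lem:bm}(a) gives $\PP(K_n[0,u]>n/4)\le Cu^{-5/4}$. Outside this last event, Lemma~\ref{lem:q}(a),(d) give $P_u\ge1/(2B_{2n})$. Therefore, for some $u_0$,
$$
\EE O=\int_0^\infty\EE[P_u;\,1\le|W_u|\le2]\dd u\ge c\int_{u_0}^\infty\frac{\mathrm du}{uB_{2\lceil u\rceil}}=\infty .
$$

For initial states in $\mathcal C$, the laws of $X_1$ dominate a common nonzero measure. To see this, require that $W$ stay in $\{1/2<|w|<3\}$ and that $Y$ not jump. Suppose that $O<\infty$ a.s. Then $\PP(O\le M)$ is bounded below over initial states in $\mathcal C$, for some $M$. By the strong Markov property $O$ has a geometric tail, which contradicts $\EE O=\infty$. By Lemma~\ref{lem:basic}, $O=\infty$ a.s.

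Finally, from any state, $X_u$ lies in a given set of positive Lebesgue measure with positive probability, for every $u>0$. Combine this with the common minorant. There is $\delta>0$ such that, from any state in $\mathcal C$, the real time spent in the set by time $2$ exceeds $\delta$ with probability at least $\delta$. The conditional Borel--Cantelli lemma proves (a). \qed

\section{Non-explosion}\label{sec:lower}

\subsection{Real time near the critical ray}
For $q>0$, call an infinite set $I$ of indices \emph{$q$-regular} if, for some $C$ and all $i\in I$,
\begin{equation}\label{eq:reg}
B_{n_i-1}<2^i,\qquad n_j\le C2^{-(i-j)/q}n_i\quad\text{for all }j\le i .
\end{equation}
Fix such a set. In this subsection $i\to\infty$ along $I$, and we write $n,x,\theta,\tau$ for $n_i,x_i,\theta_i,\tau_i$. Define the exponent $\alpha=\alpha(w)$ by
$$
h=xn^{-\alpha}.
$$
Fix $M\ge1$, a continuous function $\psi$ with compact support in $(q/(q+1),1)$, and a smooth function $\chi\ge0$ with compact support in $(0,\infty)$. Put
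\begin{equation}\label{eq:S}
F(w)=\psi(\alpha(w))\,\chi(g/x),\qquad S_v=\int_0^vF(W_u)1_{\{Y_u\le n\}}\dd A_u .
\end{equation}

\begin{lemma}\label{lem:mean}
The following hold uniformly in $v\le Mx^2$ and in the initial state.
\begin{itemize}
\item[(a)] $\EE|S|_v\le C\tau$. The time before the first zero of $Y$ contributes at most $C\theta$.
\item[(b)] Let $Y_0=0$. Fix an integer $J\ge1$, and let $b=2^{J-i}$. Then
$$
\EE S_v=\EE\int_0^v(P_u\wedge b)\frac{F(W_u)}{4H_u}\dd u+R+o(\tau),\qquad|R|\le(C2^{-J/q}+o(1))\,\tau,
$$
where $C$ does not depend on $J$, and $R\ge0$ if $\psi\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1.} We show that, for $Y_0=0$,
\begin{equation}\label{eq:early}
\EE\int_0^\infty P_u1_{\{P_u>b\}}\frac{|F(W_u)|}{H_u}\dd u\le(C2^{-J/q}+o(1))\,\tau .
\end{equation}
For some fixed $\eta\in(0,1)$ and $\alpha_1>q/(q+1)$, the support of $F$ is covered by $O(\log n)$ strips
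$$
U=\{h_0/2\le h\le h_0,\ \eta x\le g\le x/\eta\},\qquad x/n\le h_0\le xn^{-\alpha_1}.
$$
Fix one strip. Let \emph{phase $j$} be the time interval on which $2^{1-j}<P_u\le2^{2-j}$, and let $V_j$ be the time spent by $W$ in $U$ during this phase. Only the phases $2\le j\le i+1-J$ contribute to \eqref{eq:early}. By Lemma~\ref{lem:q}(c) with $\eps=2^{-j}$, the increase of $K_{n_j}$ during phase $j$ is at most $9\cdot2^jn_j$.

If $2n_jh_0\le\eta x$, then $\kappa_{n_j}\ge c/\sqrt x$ on $U$ by \eqref{eq:kappa}. Hence $V_j\le C2^jn_j\sqrt x$.

If $2n_jh_0>\eta x$, put $y=2h_0/\eta^2+C_12^jn_j^2/\sqrt x$, where $c_*C_1\sqrt\eta>9$. On $U$ we have $h\le y$ and $g\le n_jy$. Start a trial of length $2y^2$ whenever phase $j$ is in progress, $W\in U$, and no trial is running. By Lemma~\ref{lem:bm}(b), the phase ends during each trial with conditional probability at least $c_*$. By \eqref{eq:dens}, the mean time in $U$ per trial is at most $Ch_0y$. Hence $\EE V_j\le Ch_0y$.

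Since $h_0\ge x/n$ and $\theta=n^2/\sqrt x$, in both cases
$$
\frac{2^{-j}\,\EE V_j}{h_0}\le C\theta\,\frac{n_j}n+C2^{-j}h_0\,1_{\{2n_jh_0>\eta x\}} .
$$
By \eqref{eq:reg}, the first terms sum to at most $C2^{-J/q}\theta$. When the indicator equals $1$, \eqref{eq:reg} gives $2^{i-j}\le C(n/n_j)^q\le Cn^{q(1-\alpha_1)}$. So the second terms sum to at most $C\theta n^{q-(q+1)\alpha_1}=o(\theta)$. Summing over the strips proves \eqref{eq:early}.

{\it Step 2.} By \eqref{eq:dens},
\begin{equation}\label{eq:FH}
\EE\int_0^{Mx^2}\frac{|F(W_u)|}{H_u}\dd u\le Cx\log n=C2^i\tau .
\end{equation}
Together with \eqref{eq:real}, \eqref{eq:rho} and \eqref{eq:early} for $J=1$, this proves (a) when $Y_0=0$.

For a general initial state, consider the interval from the first time $Y\le n$ to the first zero of $Y$. On it, $Y+\int(\mu-\lambda)\dd A$ is a nonnegative local martingale. So the integral of $\mu-\lambda$ against $\mathrm dA$ over this interval has mean at most $n$. On the support of $F$ we have $\mu-\lambda\ge c\sqrt x/n$ by \eqref{eq:rho}. The interval therefore contributes at most $Cn^2/\sqrt x=C\theta$. The strong Markov property completes the proof of (a).

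{\it Step 3.} In \eqref{eq:real}, write $p_u=p_u\wedge b+(p_u-b)_+$. Let $R$ be the contribution of the second term. It has the stated properties by \eqref{eq:early}. In the first term, replace $p_u(k)\wedge b$ by $P_u\wedge b$. By \eqref{eq:flat}, Lemma~\ref{lem:q}(b), \eqref{eq:dens} and the Cauchy--Schwarz inequality, the error is at most
$$
Cx^{3/4}b^{1/2}\Big(\EE\int_0^{Mx^2}H_u^{-3}1_{\{H_u\ge x/n\}}\dd u\Big)^{1/2}\le Cx^{1/4}b^{1/2}n=C2^{J/2}\theta=o(\tau).
$$
Uniformly on the support of $F$, we have $\rho\to1$ and $\rho^n\to0$. Hence
$$
\sum_{k\le n}\frac{\rho^k}{4|w|}=\frac{1-\rho^{n+1}}{4h}\cdot\frac{1+\rho}{1+\rho^2}=\frac{1+o(1)}{4h}.
$$
In view of \eqref{eq:FH}, this proves (b).
\end{proof}

\begin{prop}\label{prop:low}
There are $\eta\in(0,1/2)$ and $c_1>0$ such that, for all large $i\in I$ and all $|w|\le\eta x$,
$$
\PP_{(0,w)}\Big(\int_0^{\eta^2x^2}1_{\{\eta x\le G_u\le4\eta x\}}\dd A_u\ge c_1\tau\Big)\ge c_1 .
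$$
\end{prop}

\begin{proof}
In \eqref{eq:S}, take a nonzero $\psi$ with $0\le\psi\le1$, and take $1_{[2\eta,3\eta]}\le\chi\le1_{[\eta,4\eta]}$. Put $y=\eta x$ and $L=\int_0^{y^2}F(W_u)H_u^{-1}\dd u$. For $u\in[y^2/2,y^2]$, the density of $W_u$ is at least $c/y^2$ on $[0,4y]^2$. With \eqref{eq:dens} and \eqref{eq:kac}, this gives for large $i$
$$
\EE L\ge cy\log n,\qquad\EE L^2\le C(y\log n)^2,
$$
where $c,C$ do not depend on $\eta$.

Let $m=\lfloor n/2\rfloor$. By \eqref{eq:reg}, we have $n_{i-l}\le m$ for some fixed $l$, so $B_m\ge c2^i$. By Lemma~\ref{lem:bm}(a), the event $\Gamma=\{K_m[0,y^2]\le mB_m/4\}$ satisfies
$$
\PP(\Gamma^c)\le Cy^{3/2}/(2^in^2)=C\eta^{3/2}.
$$
By the Cauchy--Schwarz inequality, we can fix $\eta$ so small that $\EE[L;\Gamma]\ge\EE L/2$.

On $\Gamma$, Lemma~\ref{lem:q}(a),(d) give $P_u\ge1/(2B_{n-1})>2^{-i-1}$ for $u\le y^2$. Lemma~\ref{lem:mean}(b) with $J=1$ yields $\EE S_{y^2}\ge c\tau$. Lemma~\ref{lem:mean}(a) and \eqref{eq:kac} yield $\EE S_{y^2}^2\le C\tau^2$. The Paley--Zygmund inequality completes the proof.
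\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}(d)}
If $B_n$ is bounded, part (a) applies. Otherwise $\sum\tau_i=\infty$ by Lemma~\ref{lem:series}. We first find a regular set along which this series still diverges.

Put $r_i=2^{-i/8}n_i$, so that $\tau_i=r_i^{4/3}2^{-i/6}\log n_i$. The sequence $(r_i)$ must be unbounded. Call $i$ a \emph{record} if $r_i=\max_{j\le i}r_j$. If $k$ is the last record not exceeding $i$, then $n_i\le2^{(i-k)/8}n_k$, and hence
$$
\tau_i\le(1+i-k)\,2^{-(i-k)/6}\,\tau_k .
$$
So the series diverges along the records. Let $I$ be the set of records with $r_i\ge2$; it contains all but finitely many of them. For $i\in I$ we have $n_i-1\ge2^{i/8}$, and so $B_{n_i-1}<2^i$. Thus $I$ is $8$-regular.

Fix an initial state $(0,w)$, and let $E_i$ be the event in Proposition~\ref{prop:low}. After removing finitely many indices, $\PP(E_i)\ge c_1$ for all $i\in I$. Each point lies in at most four of the intervals $[\eta x_i,4\eta x_i]$. Therefore
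$$
4\zeta\ge c_1\sum_{i\in I}\tau_i1_{E_i}.
$$
Take a finite part of this sum, with total weight $\Theta=\sum\tau_i$. It is at most $\Theta$ and has mean at least $c_1\Theta$. So it exceeds $c_1\Theta/2$ with probability at least $c_1/2$. Letting $\Theta\to\infty$, we get $\PP(\zeta=\infty)>0$. By Lemma~\ref{lem:basic}, this probability is $1$. \qed

\section{Rates of growth and the occupation measure}\label{sec:growth}

In this section $B_n\asymp n^a$ with $0<a\le4$. Then
\begin{equation}\label{eq:power}
n_i\asymp2^{i/a},\qquad\sqrt{x_i}\asymp n_i^{(2+a)/3},\qquad\tau_i\asymp n_i^{(4-a)/3}\log n_i,
\end{equation}
and the large indices form an $a$-regular set. By the strong Markov property at the first zero of $Y$, we may assume $Y_0=0$. Put $s_i=x_i^2$.

\subsection{Proof of Theorem~\ref{thm:growth}}
{\it Step 1.} We claim that
\begin{equation}\label{eq:tight}
P_{s_i}=O_\PP(2^{-i}),\qquad\max_{u\le s_i}|W_u|\asymp_\PP x_i,\qquad\max_{u\le s_i}Y_u\asymp_\PP n_i .
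\end{equation}
By Proposition~\ref{prop:up}, $\PP(\sigma_{i-l}>s_i)\le C2^{-l/3}+o(1)$ for fixed $l$, and the first claim follows. The second is Brownian scaling. In the third, the upper bound follows from \eqref{eq:max}. The lower bound follows from the first claim, since $\mathbf P(Y_{s_i}\le\delta n_i)\le C\delta^a2^iP_{s_i}$ for large $i$.

{\it Step 2.} We claim that
\begin{equation}\label{eq:A}
A_{s_i}\asymp_\PP\sum_{j\le i}\tau_j .
\end{equation}
The upper bound follows from Proposition~\ref{prop:up}, since $s_i\le\sigma_i$. For the lower bound we apply Proposition~\ref{prop:low} at many scales. Fix $\delta>0$. For an integer $l\ge1$, let $v_j$ be the first time from $s_{j-2l}$ on at which $Y=0$, and let
$$
E_j=\{v_j\le s_{j-l},\ |W_{v_j}|\le\eta x_j\}.
$$
By \eqref{eq:tight} there is $C$, independent of $l$, such that for large $j$, with probability at least $1-\delta/2$,
$$
\max_{u\le s_{j-2l}}Y_u\le Cn_{j-2l},\qquad\max_{u\le s_{j-l}}Y_u\ge n_{j-l}/C,\qquad\max_{u\le s_{j-l}}|W_u|\le Cx_{j-l}.
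$$
The process $Y$ stopped at $0$ is a supermartingale. So it climbs from below $Cn_{j-2l}$ to $n_{j-l}/C$ without visiting $0$ with probability at most $C^2n_{j-2l}/n_{j-l}$. We can therefore fix $l$ so that $\PP(E_j^c)\le\delta$ for all large $j$.

Call $j$ \emph{good} if $A_{s_j}-A_{s_{j-2l}}\ge c_1\tau_j$. The event $\{j\text{ is good}\}\cup E_j^c$ is determined by time $s_j$. By Proposition~\ref{prop:low} applied at time $v_j$, its conditional probability given the past at time $s_{j-2l}$ is at least $c_1$. Consider the $k$ indices $j=i,\,i-2l,\dots,i-2(k-1)l$. By the inequalities of Chebyshev and Markov, at least $c_1k/4$ of them are good, except with probability $4/(c_1^2k)+4\delta/c_1$. If $a<4$, then $\sum_{j\le i}\tau_j\asymp\tau_i$, and we take $k$ large and fixed. If $a=4$, then $\tau_j\asymp j$, and we take $k=\lfloor i/(4l)\rfloor$. This proves \eqref{eq:A}.

{\it Step 3.} If $a<4$, choose $i$ with $\tau_i\asymp t$. By \eqref{eq:A}, we have $s_{i-l}\le u(t)\le s_{i+l}$ with probability close to $1$ when $l$ is large. If $a=4$, choose $i\asymp\sqrt t$. Then $s_{\lfloor i/l\rfloor}\le u(t)\le s_{il}$ in the same sense. The theorem follows from \eqref{eq:tight}, \eqref{eq:power} and $|z|=|w|^{1/2}$. \qed

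\subsection{Proof of Theorem~\ref{thm:occ}}
Choose $i=i(t)$ with $\tau_i\asymp t$, and use the notation of Section~\ref{sec:lower} with $q=a$. Then $\log n/\log t\to\gamma$. Put $\alpha_0=a/(a+1)$.

Fix $\eps\in(0,1)$. By \eqref{eq:tight} and \eqref{eq:A}, we can choose $M$, and then $M'$, so that for large $t$ the following event $\Omega_t$ has probability at least $1-\eps$:
\begin{gather}
P_{x^2/M}\le M'2^{-i},\qquad\max_{u\le Mx^2}|W_u|\le M'x,\label{eq:OmegaW}\\
A_{x^2/M}\le\eps t,\qquad A_{Mx^2}\ge t,\qquad\max_{u\le Mx^2}Y_u\le M'n.\notag
\end{gather}
Constants below may depend on $M$ and $M'$. For a set $E$ of states, let
$$
\Lambda(E)=\frac{1_{\Omega_t}}\tau\int_{x^2/M}^{Mx^2}1_E(X_u)\dd A_u .
$$
Let $\delta>0$ be small.

{\it Step 1.} We discard several sets by a first moment bound. By \eqref{eq:real} and the bound $1/u$ on the density of $W_u$,
$$
\EE\Lambda(E)\le\frac C{x\log n}\int_{|w|\le M'x}\ \sum_{k\le M'n}1_E(k,w)\frac{\rho^k}{4|w|}\dd w .
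$$
The inner sum is at most $\min(1/h,Cn/g)$. The integral of this bound over $\{h\le x/n,\ g\le M'x\}$ is $O(x)$. Hence, for any interval $\mathcal I$,
$$
\EE\Lambda(\alpha\ge1)\to0,\qquad\EE\Lambda(\alpha\in\mathcal I)\le C|\mathcal I|,\qquad\EE\Lambda(\alpha\le1,\ g\le\delta x)\le C\delta .
$$
If $g\ge\delta x$ and $|w|\le M'x$, then $1-\rho\asymp n^{-\alpha}$ by \eqref{eq:rho}. So, for $0\le\alpha\le1$, the levels with $k+1\notin[n^{\alpha-\delta},n^{\alpha+\delta}]$ contribute $o(1/h)$ to the inner sum. They therefore contribute $o(1)$ to $\EE\Lambda$.

{\it Step 2.} We show that $\Lambda(\alpha\le\alpha_0-\delta)\to0$ in probability. Put $h_0=xn^{\delta-\alpha_0}$ and $m=\lceil n^{\alpha_0}\rceil$. Cover the times in $[x^2/M,Mx^2]$ at which $H\ge h_0$ by successive intervals. Each starts when $H\ge h_0$, and ends when $H$ next hits $h_0/2$ or at time $Mx^2$. These intervals are determined by $W$. By the upcrossing inequality, their mean number is at most $Cx/h_0=Cn^{\alpha_0-\delta}$.

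Condition on a path $W$ satisfying \eqref{eq:OmegaW}. By Lemma~\ref{lem:q}(a), a given interval starts with $Y\le m$ with probability at most
$$
B_mM'2^{-i}\le Cn^{a\alpha_0-a}=Cn^{-\alpha_0}.
$$
So, outside an event of probability $O(n^{-\delta})$, on $\Omega_t$ every interval starts with $Y>m$.

Inside the intervals, $\rho^m\le\exp(-cn^\delta)$. Since $p_u\le1$ and $h_0\ge1$, both the mean number of jumps from $m+1$ to $m$ in the intervals and the mean real time spent there above level $m$ are at most $Cx^2\exp(-cn^\delta)$. This tends to $0$, which proves the claim.

{\it Step 3.} Let $\psi$ be continuous with compact support in $(\alpha_0,1)$ and $\int\psi=0$. Take $1_{[\delta,M']}\le\chi\le1$, and define $S$ by \eqref{eq:S}. We show that
\begin{equation}\label{eq:equi}
\tau^{-1}\max_{v\le Mx^2}|S_v|\to0\quad\text{in probability.}
\end{equation}
Let $\Phi(h)$ solve $\Phi''=\psi(\alpha)/h$ with $\Phi(0)=\Phi'(0)=0$. Then $|\Phi'|\le C\log n$. Since $\int\psi=0$, we have $\Phi'(h)=0$ for $h\ge xn^{-\alpha_0}$. Thus $\|\Phi\|_\infty=o(x)$. The function $\Psi(w)=\Phi(h)\chi(g/x)$ vanishes near both axes, and
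$$
\Delta\Psi=F/h+O(\|\Phi\|_\infty x^{-2}).
$$
Start from any state with $Y_0=0$, and apply It\^o's formula to $(P_u\wedge b)\Psi(W_u)$. The first factor is continuous, adapted and monotone, with values in $[0,b]$. So, for $v\le Mx^2$,
$$
\Big|\EE\int_0^v(P_u\wedge b)\frac{F(W_u)}{H_u}\dd u\Big|\le Cb\|\Phi\|_\infty=o(\theta).
$$
Insert this in Lemma~\ref{lem:mean}(b), and let $i\to\infty$ and then $J\to\infty$. Using Lemma~\ref{lem:mean}(a) for the other initial states, we get
$$
\sup_{(k,w),\,v\le Mx^2}|\EE_{(k,w)}S_v|=o(\tau).
$$
By \eqref{eq:kac}, $\EE S_{Mx^2}^2=o(\tau^2)$. Also, $S_v$ differs from the martingale $\EE[S_{Mx^2}\mid X_u,\,u\le v]$ by at most the supremum above. Doob's inequality gives \eqref{eq:equi}.

{\it Step 4.} Let $t\to\infty$, then $\delta\to0$, and then $\eps\to0$. By Steps 1 and 2, the fraction of real time in $[0,t]$ spent outside the set
$$
\{\alpha_0+\delta\le\alpha\le1-\delta,\quad g\ge\delta x,\quad|w|\le M'x,\quad n^{\alpha-\delta}\le k+1\le n^{\alpha+\delta}\}
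$$
tends to $0$ in probability. On this set $k\le n$ and $\chi(g/x)=1$, and both arguments of $f$ in the theorem are within $\gamma\delta+o(1)$ of $\gamma\alpha$.

Let $\nu_t$ be the law of $\alpha(W_u)$ under the probability measure $t^{-1}\mathrm dA_u$ on $[0,u(t)]$. It is asymptotically concentrated on compact subsets of $(\alpha_0,1)$. By \eqref{eq:equi}, $\int\psi\dd\nu_t\to0$ in probability for each $\psi$ as in Step 3. Fix $\psi_0\in C_c(\alpha_0,1)$ with integral $1$. Then, for all $\psi\in C_c(\alpha_0,1)$,
$$
\int\psi\dd\nu_t-\int\psi_0\dd\nu_t\cdot\int\psi(\alpha)\dd\alpha\to0\quad\text{in probability.}
$$
Letting $\psi\uparrow1$ shows that $\int\psi_0\dd\nu_t\to1/(1-\alpha_0)=a+1$. Hence $\nu_t$ converges in probability to the uniform law on $[\alpha_0,1]$. This completes the proof. \qed

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:bm}}
(a) Considering the cases $h\le g$ and $h>g$ in \eqref{eq:kappa}, we get
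$$
\kappa_n(w)\le g^{-1/2}\exp(-nh/(4g))+h^{-1/2}\exp(-n/4).
$$
Integrate the first term against the density of $H_u$, and use \eqref{eq:dens} for the second. For $u\le y^2$ this gives
$$
\EE\kappa_n(W_u)\le\frac{4\,\EE G_u^{1/2}}{n\sqrt u}+\frac{C}{nu^{1/4}}\le\frac{C\sqrt y}{n\sqrt u}.
$$
Integration over $[0,y^2]$ proves (a).

(b) Put $\bar g=y\vee g$ and $d=\bar g/(2n)\le y/2$. Let $V$ be the time spent by $H$ in $[0,d]$ during $[y^2,2y^2]$. Then $\EE V\ge cdy$, and $\EE V^2\le C(dy)^2$ by \eqref{eq:dens} and \eqref{eq:kac}. So $V\ge cdy$ with probability at least $c$. Independently, with probability at least $c$, the process $G$ stays in $[\bar g,\bar g+y]$ throughout $[y^2,2y^2]$. At the times counted by $V$ we then have $2nH\le\bar g\le|W|\le3\bar g$. By \eqref{eq:kappa},
$$
K_n[0,2y^2]\ge cdy/\sqrt{\bar g}\ge c_*y\sqrt{\bar g}/n .\qquad\qed
$$

\subsection{Proof of Lemma~\ref{lem:series}}
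Let $m_i=\min\{n:B_n\ge2^i\}$, so that $n_i=m_i\vee\lceil2^{i/8}\rceil$. For fixed $r>0$ we have $B_n^{-r}\asymp\sum_{i:\,m_i>n}2^{-ri}$. Changing the order of summation,
$$
\Sigma_1\asymp\sum_i2^{-i}\sum_{1\le n<m_i}\frac1n,\qquad\Sigma_2\asymp\sum_i2^{-i/3}\sum_{1\le n<m_i}n^{1/3}\log n .
$$
Replacing $m_i$ by $n_i$ adds at most $C\sum_ii2^{-i/6}<\infty$ to each series. After this replacement, for large $i$, the general terms are comparable to $2^{-i}\log n_i$ and to $2^{-i/3}n_i^{4/3}\log n_i=\tau_i$. \qed

\section{Concluding Remarks}\label{sec:concl}

We have classified the queue \eqref{eq:L} for all variability coefficients. The proofs use the particular cone, the normal reflection and the absence of drift, through the squaring map. Theorem~\ref{thm:growth} gives orders of growth only. We have not proved that the rescaled maxima converge in law.

Explosion is also possible when the weighted geometric measure is finite. In the jump model of \cite[Section 2]{PSBS}, take the environment space $\ZZ_+$, with $\lambda(z)=8^z$ and $\mu(z)=2\cdot8^z$. At queue length $n$, let the nominal rates be $4^n$ from $z$ to $z+1$, and $2\cdot4^n$ from $z+1$ to $z$. The finite measure $2^{-n-z}$ satisfies detailed balance. The edges $(k,k)\to(k+1,k)\to(k+1,k+1)$ have conductances $2^k$ and $2^{k+2}$. They form an infinite path of finite resistance, so the jump chain is transient. The mean lifetime is the integral of the bounded Green function of this network against the finite measure, and is therefore finite. Thus, for unbounded rates, the positive recurrence statement in \cite[Theorem 2.1]{PSBS} needs non-explosion as an additional assumption.

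\end{document}
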